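# Tree Sources with Arbitrarily Long Contexts: The Minimax Redundancy per Context

Claude

*Autonomous unpublished manuscript*

***Abstract*—The redundancy bound for infinite-depth context-tree weighting charges for every leaf of the source tree, and therefore grows at least linearly with the depth. We give bounds in terms of the number $k$ of contexts at which the source parameter changes, whatever their lengths. Already for $k=1$, context-tree weighting can lose $\sqrt T-2$ bits on a sequence of length $T$. First we construct a sequential polynomial-time code that keeps the context-tree weighting bound unchanged and has redundancy $O((k+1)\log T)$. Then we show that the minimax redundancy is $\frac54k\log(T/k)+O(k\log\log T+\log T)$ for $1\le k\le T$. A single code attains this for all $k$, all $T$, all individual sequences and all unknown pasts, again keeping the context-tree weighting bound. The converse holds even for the expected redundancy.**

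***Index Terms*—Burrows–Wheeler transform, context-tree weighting, minimax redundancy, tree sources, universal source coding.**

## I. Introduction

A binary tree source is given by a proper and complete suffix set $\mathcal S$ and parameters $\Theta_{\mathcal S}=\{\theta_s\}$. The next symbol is a 1 with probability $\theta_s$, where $s\in\mathcal S$ is the suffix of the preceding symbols. Let $P_a(x_1^T)$ be the probability of $x_1^T$ given the past $x_{-\infty}^0$, which neither the encoder nor the decoder knows. A code with lengths $L(x_1^T)$ has individual redundancy
$$\rho(x_1^T)\triangleq L(x_1^T)-\log\frac1{P_a(x_1^T)}.$$

Willems [1, Theorem 2] extended the context-tree weighting (CTW) method of [2] to infinite depth. He proved that for every tree source, past and sequence,
$$\rho(x_1^T)<2|\mathcal S|-1+|\mathcal S|\,\gamma\!\left(\frac{T-\Delta}{|\mathcal S|}\right)+\Delta+2. \tag{1}$$
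Here $\gamma(z)=z$ for $z<1$ and $\gamma(z)=\frac12\log z+1$ for $z\ge1$. The number $\Delta$ counts the instants $t\le T$ at which $x_1^{t-1}$ has no suffix in $\mathcal S$.

Since $|\mathcal S|$ exceeds the depth of the tree, one long context is enough to make (1) useless. We remove this dependence on the depth without giving up (1) (Theorems 1 and 2), and show that the resulting cost of $\frac54\log(T/k)$ bits per context is optimal (Theorem 3). Earlier work is discussed in Section VI.

Logarithms have base 2, $\lambda$ is the empty string, and $l(s)$ is the length of $s$. We assume $T\ge4$ and write $\Lambda\triangleq\log T$. A coding distribution $P_c$ is turned into a prefix code with $L=\lceil\log(1/P_c)\rceil+1$, as in [2]. The Krichevsky–Trofimov estimator [3] for $a$ zeros and $b$ ones is $P_e(a,b)$. We write
$$\hat P(a,b)\triangleq\max_\theta\,(1-\theta)^a\theta^b .$$

## II. Counting Contexts Instead of Leaves

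### A. Context Sets

*Definition 1:* A *context set* is a finite set $\mathcal C$ of binary strings that contains $\lambda$, with a parameter $\theta_c\in[0,1]$ for each $c\in\mathcal C$. Instant $t$ is *governed* by the longest $c\in\mathcal C$ that is a suffix of $x_{-\infty}^{t-1}$, and $x_t=1$ with probability $\theta_c$. For a tree source, $\kappa$ is the smallest value of $|\mathcal C|-1$ over the context sets that give the same conditional probabilities.

Every context set defines a tree source. Conversely, every tree source has
$$\kappa\le|\mathcal S|-1 .$$
To see this, let $\mathcal C$ consist of $\lambda$ and the strings $1u$, where $u$ is an internal node of $\mathcal S$. Give each $c\in\mathcal C$ the parameter of the leaf of the form $0^jc$, $j\ge0$.

### B. The Behavior of Context-Tree Weighting

The CTW distribution of [1] is $P_w=P_w^\lambda$. The past is padded with a third symbol $\varepsilon$. A node $s$ that is visited at least twice, with counts $a_s$ and $b_s$, has
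$$P_w^s=\tfrac12P_e(a_s,b_s)+\tfrac12P_w^{0s}P_w^{\varepsilon s}P_w^{1s}. \tag{2}$$
A node visited once has $P_w^s=\frac12$, and an unvisited node has $P_w^s=1$.

*Example 1:* Let $\ell=\lfloor\sqrt T\rfloor$, $\mathcal C=\{\lambda,0^\ell\}$, $\theta_\lambda=0$ and $\theta_{0^\ell}=1$. Then $\kappa=1$, while the smallest tree has $\ell+1$ leaves. After a past ending in 1, the source emits $0^\ell10^\ell1\cdots$ with probability one.

Each node $0^j$ with $j<\ell$ sees at least $\ell-1$ zeros and $\ell-1$ ones, so its estimate is at most $4^{-(\ell-1)}\le2^{-\ell}$. By (2),
$$P_w^{0^j}\le\tfrac12\,2^{-\ell}+\tfrac12P_w^{0^{j+1}},$$
and hence $P_w\le2^{1-\ell}$. The redundancy of CTW is therefore at least $\sqrt T-2$.

So the method itself has to be changed. The following lemma, proved in the Appendix, leaves room for this.

*Lemma 1:* Every coding distribution $P_c\ge\frac{19}{20}P_w$ satisfies (1).

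## III. Sequential Weighting over Context Sets

### A. Contexts That Reach into the Unknown Past

We say that $c$ *overhangs* at instant $t$ if it is a suffix of $x_{-\infty}^{t-1}$ and $l(c)\ge t$. A long context can overhang many times, but only if the sequence starts periodically.

For $t\ge2$ let $p_t$ be the least period of $x_1^{t-1}$. Call $t$ *periodic* if $3p_t\le t-1$. A periodic instant has *class* $\lfloor\log p_t\rfloor$, and it is a *failure* if $x_t\ne x_{t-p_t}$.

*Lemma 2:* Each class contains at most one failure. Apart from the first three, the instants at which a given context overhangs are periodic and belong to one class.

*Proof:* By the theorem of Fine and Wilf [4], a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. This implies the following.

$(*)$ If a string has least period $p'$, then no substring of length at least $p+p'$ has a period $p<p'$.

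Indeed, such a substring would contain $p'$ consecutive symbols with period $\gcd(p,p')$. The whole string would then have that period.

Let $t<t'$ be in the same class. Then $p_t\le p_{t'}<2p_t$, so $t-1>p_t+p_{t'}$, and $(*)$ gives $p_t=p_{t'}$. Since $x_1^{t'-1}$ contains $x_t$, instant $t$ is not a failure.

Now let $c$ overhang at $t_1<t_2<\cdots$. Each $t_{i+1}-t_i$ is a period of $c$. If $t_4$ exists, the least period $p$ of $c$ therefore satisfies $3p\le t_4-1$. For $i\ge4$ the string $x_1^{t_i-1}$ is a suffix of $c$ of length at least $3p$. By $(*)$ its least period is $p$. □

### B. The Coding Distribution

*Definition 2:* Let $P_m$ be the distribution of the following process.

1. Each class $0,1,2,\dots$ is *selected* independently with probability $\frac12$.
2. The string $\lambda$ is *marked*. Any other string is marked with probability $(t+1)^{-3}$ at the first instant $t$ at which it is a suffix of $x_1^{t-1}$. Each marked string receives an independent parameter with density $J(\theta)=1/(\pi\sqrt{\theta(1-\theta)})$.
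3. At a periodic instant of a selected class, $x_t=x_{t-p_t}$ with probability $1-1/t$. At all other instants, called *ordinary*, $x_t$ is drawn with the parameter of the longest marked suffix of $x_1^{t-1}$.

This distribution can be computed by a recursion like (2), with polynomials in place of numbers. Fix the selected classes. Let $\eta_s$ be the marking probability of $s$, with $\eta_\lambda=1$. Let $f_s(\theta)=(1-\theta)^{1-x_t}\theta^{x_t}$ if $s=x_1^{t-1}$ for an ordinary $t\le T$, and let $f_s=1$ otherwise. Put $F_s=1$ for strings that have not appeared, and otherwise
$$G_s=f_sF_{0s}F_{1s},\qquad F_s(\theta)=(1-\eta_s)G_s(\theta)+\eta_s\int_0^1G_s(\vartheta)J(\vartheta)\,d\vartheta .$$

Here $F_s(\theta)$ accounts for the ordinary symbols that follow $s$, given that the longest marked proper suffix of $s$ has parameter $\theta$. Thus the constant $F_\lambda$, multiplied by the factors for the other instants, is the probability of $x_1^T$ for this selection.

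There are $O(T^2)$ polynomials, each of degree at most $T$, and $\int\theta^jJ=\binom{2j}j4^{-j}$. At most $\Lambda$ classes occur up to time $T$, so at most $T$ selections have to be averaged. Hence $P_m$ can be updated sequentially with polynomially many arithmetic operations.

*Theorem 1:* For every tree source, past and sequence, the coding distribution $\frac{19}{20}P_w+\frac1{20}P_m$ satisfies both (1) and
$$\rho(x_1^T)<(8\kappa+3)\log(2T)+7. \tag{3}$$

*Proof:* Bound (1) follows from Lemma 1. For (3), take a context set with $|\mathcal C|=\kappa+1$. We bound $P_m(x_1^T)$ from below by fixing the selections and the marks.

Select exactly the classes that Lemma 2 assigns to contexts overhanging at least four times. This has probability at least $1/T$. There are at most $\kappa$ such classes, hence at most $\kappa$ failures in them. The instants that are not ordinary therefore contribute at least
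$$T^{-\kappa}\prod_{t=2}^T(1-1/t)=T^{-\kappa-1}.$$

Mark exactly those members of $\mathcal C$ that appear. At most $t$ strings first appear at instant $t$, and $\sum_{t\ge1}t/(t+1)^3<\frac12$. So this marking has probability at least $\frac12(2T)^{-3\kappa}$.

Integrating over the parameters gives a product of at most $\kappa+1$ estimates $P_e$. An ordinary symbol is counted at its governing context unless that context overhangs. By Lemma 2 there are at most $3\kappa$ exceptions, and each reduces an estimate by a factor of at most $2T$. For the other symbols we use $P_e(a,b)\ge\hat P(a,b)/(2\sqrt T)$ from [2]. Altogether,
$$\frac{P_m(x_1^T)}{P_a(x_1^T)}\ge\tfrac12\,T^{-\kappa-2}(2T)^{-6\kappa}(2\sqrt T)^{-\kappa-1}\ge(2T)^{-8\kappa-3}.$$
Finally, $\log20+2<7$. □

## IV. Achieving $\frac54\log(T/k)$ Bits per Context

Theorem 1 does not give the best constant. To reach it we reveal the sequence in order of context depth rather than in order of time.

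### A. Sorting the Histories

Fix $x_1^T$, a past, and a context set with $|\mathcal C|-1\le k$, where $1\le k\le T$. Delete the nonempty contexts that govern no instant $t\le T$. Replace the part of the past that no context reaches by $\cdots0001$. Neither step changes $P_a(x_1^T)$, and the histories $h_t\triangleq x_{-\infty}^{t-1}$, $1\le t\le T$, are now distinct.

Sort the histories lexicographically, reading from the most recent symbol backwards, into *rows* $1,\dots,T$. Put $y_i=x_t$ if row $i$ holds $h_t$. The rows with suffix $c$ form an interval $I_c$. Two such intervals are nested or disjoint, and distinct nonempty contexts have distinct intervals.

Let $a_c$ and $b_c$ count the zeros and ones governed by $c$, and put $m_c\triangleq\min(a_c,b_c)$. Then
$$P_a(x_1^T)\le\prod_{c\in\mathcal C}\hat P(a_c,b_c). \tag{4}$$

Grouping the rows by their last $j$ symbols partitions them into intervals, called *cells*. Let $\Pi_0,\dots,\Pi_R$ be the distinct partitions obtained for $j=0,1,\dots$. Then $\Pi_0$ has one cell, $\Pi_R$ has $T$ cells, and $R<T$. We call the index $r$ of $\Pi_r$ a *round*.

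A *cut* of $\Pi_r$ is $0$ or the last row of a cell. Let $r(c)$ be the first round in which $I_c$ is a cell. In earlier rounds $I_c$ is strictly contained in one cell.

Let $\alpha$ and $\omega$ be the rows of $h_1$ and $h_T$. The *header* consists of $\alpha$, $\omega$, $x_T$, and the rounds in which $\alpha-1$ and $\alpha$ first become cuts. It takes at most $2T^4$ values.

*Lemma 3:* The header, $\Pi_r$, and the number of ones of $y$ in each cell of $\Pi_r$ determine $\Pi_{r+1}$. The header and $y$ determine $x_1^T$.

*Proof:* Since $h_{t+1}=h_tx_t$, the rows other than $\alpha$ are, in order, the successors of the rows $i\ne\omega$ with $y_i=0$, followed by the successors of those with $y_i=1$. Following successors from row $\alpha$ recovers $x_1^T$.

Let $j$ be the largest depth that gives $\Pi_r$, so that depth $j+1$ gives $\Pi_{r+1}$. Two successors share their last $j+1$ symbols exactly when their predecessors lie in one cell of $\Pi_r$ and have the same value of $y$.

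Thus we delete row $\omega$, split each cell according to $y$, and list first the nonempty zero parts and then the nonempty one parts. Their sizes are known, and they give the restriction of $\Pi_{r+1}$ to the rows other than $\alpha$. The header tells whether row $\alpha$ is separated from each of its neighbors. □

The next lemma shows that contexts followed often by both symbols are, on average, isolated early.

*Lemma 4:* $\displaystyle\sum_{c\in\mathcal C}m_c\,(r(c)+1)\le2T\Lambda$.

*Proof:* For a cell let $N$ be its size, and let $a$ and $b$ count its zeros and ones. With sums over the cells of $\Pi_r$, and $h$ the binary entropy function, put
$$\Psi_r=\sum N\log N,\qquad E_r=\sum N\,h(b/N)\ge2\sum\min(a,b).$$

Splitting each cell according to $y$ lowers $\Psi_r$ by $E_r$. Deleting row $\omega$ does not raise the sum, and inserting row $\alpha$ raises it by at most $\log(eT)$. By the proof of Lemma 3,
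$$\Psi_{r+1}\le\Psi_r-E_r+\log(eT).$$
Since $\Psi_0=T\Lambda$ and $\Psi_R=E_R=0$, we obtain $\sum_rE_r\le3T\Lambda$.

For $r\le r(c)$ the rows governed by $c$ lie in one cell of $\Pi_r$. Different contexts govern disjoint sets of rows. Hence $E_r\ge2\sum_{c:\,r(c)\ge r}m_c$, and summing over $r$ proves the lemma. □

### B. The Coding Distribution

Put $\mu\triangleq\sqrt{T/k}$. Call a nonempty context *heavy* if $m_c>\mu$. All other contexts, including $\lambda$, are *light*.

The light contexts form an ordered tree. The parent of a nonempty light context is its longest light proper suffix, and children are ordered as their intervals are. The *tape* of a light context $u$ has one entry for each row of $I_u$ outside the intervals of its children, in row order. The *segment* of a heavy context $c$ consists of the entries for the rows of $I_c$ on the tape of the longest light suffix of $c$.

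No context will be spelled out. A light context is identified by one of its rows and the exact size of its interval. A heavy context is identified by one of its rows and its round, which is cheap by Lemma 4. Until that round, its segment holds dummy symbols, and a single integer corrects their count.

Let $f$ be the density on $[0,1]$ proportional to $1/(\min(\theta,1-\theta)+1/T)$. The following experiment depends only on $T$.

*Definition 3:* Let $Q_T$ be the distribution of the output of the experiment below. If a step cannot be carried out, or if there is no output by round $T-1$, the output is $0^T$.

1. Draw a header uniformly from its $2T^4$ possible values. Draw $k_1,k_2,k_3$ independently, each equal to $j\ge0$ with probability $2^{-j-1}$.

2. Draw uniformly an ordered rooted tree with $k_1+k_2$ nonroot nodes. Exactly $k_1$ of these must be leaves.

3. Draw $k_1$ independent uniform pairs $(N,p)$ with $1\le N\le p\le T$ and $N\mid p$. Sort them by $p$ and assign them to the nonroot leaves from left to right, as *tape length* and *anchor*. Draw uniformly a $k_2$-tuple of positive integers with sum at most $T$, and assign these in preorder as tape lengths to the other nonroot nodes. Each such node takes the anchor of its leftmost leaf. The root receives the tape length that brings the total to $T$. Write $p_u$ for the anchor of $u$, and $N_u$ for the total tape length in its subtree.

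4. For each node, draw $\theta$ with density $f$ and fill its tape with independent Bernoulli($\theta$) symbols.

5. Draw $k_3$ independent quadruples $(g,p,r,e)$. Here $g$ is uniform on $\{0,\dots,\lfloor\Lambda\rfloor\}$. Given $g$, the number $p$ is uniform on the multiples of $2^g$ in $\{1,\dots,T\}$, and $e$ is uniform on the integers with $|e|<2^{g+1}$. The round $r\in\{0,\dots,T-1\}$ has probability proportional to $1/(r+1)$.

6. Declare the root *located*, with interval $\{1,\dots,T\}$. For $r=0,1,\dots$, with $\Pi_r$ known, do the following.

   a) Locate each unlocated node $u$ whose anchor lies in a cell of exactly $N_u$ rows. That cell becomes its interval.

   b) For a cut $i$, let $\nu_u(i)$ be the number of rows $\le i$ in the interval of $u$ if $u$ is located, and $N_u\mathbf 1\{p_u\le i\}$ otherwise. The first $\nu_u(i)-\sum_{u'}\nu_{u'}(i)$ entries of tape $u$, where $u'$ runs over the children of $u$, are said to lie *before* $i$.

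   c) *Execute* each quadruple with round $r$, as follows. Take the cell $(i,i']$ containing $p$, and the deepest located node whose interval contains this cell. On its tape, replace the entries that lie before $i'$ but not before $i$ by a uniformly drawn string of the same length with $e$ more ones.

   d) For each cut $i$, let $Y(i)$ be the number of ones before $i$ on all tapes, plus the sum of $e$ over the unexecuted quadruples with $p\le i$. Treat $Y(i)$ as $y_1+\dots+y_i$. By Lemma 3, compute $\Pi_{r+1}$, or output the sequence if all cells are single rows.

To remove the dependence on $T$, continue the output of $Q_T$ with fair coin flips and put
$$Q\triangleq\sum_{T\ge4}\frac4{T(T+1)}\,Q_T .$$
This is a distribution on infinite sequences, and $Q(x_1^T)\ge T^{-2}Q_T(x_1^T)$.

### C. The Redundancy

We need two elementary estimates, which are proved in the Appendix.

*Lemma 5:* If $a+b\le T$ and $m=\min(a,b)$, then
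$$\int_0^1(1-\theta)^a\theta^bf(\theta)\,d\theta\ge\frac{\hat P(a,b)}{28\Lambda\sqrt{m+1}}. \tag{5}$$
For $0\le j\le n$ and $0<\theta<1$,
$$\binom nj^{-1}\ge\sqrt{n\theta(1-\theta)}\;(1-\theta)^{n-j}\theta^j. \tag{6}$$

*Theorem 2:* For every tree source, past and sequence, the coding distribution $\frac{19}{20}P_w+\frac1{20}Q$ satisfies (1). For every integer $k$ with $\max(\kappa,1)\le k\le T$, it also satisfies
$$\rho(x_1^T)<\frac54k\log\frac Tk+3k\log\log T+15k+7\log T+17. \tag{7}$$

*Proof:* Again (1) follows from Lemma 1. For (7) we exhibit many outcomes of the experiment that produce $x_1^T$, and add up their probabilities.

Use the true header, the tree of light contexts, and the true tape lengths. Thus $k_1$ counts the nonroot leaves of this tree and $k_2$ its other nonroot nodes. Let $k_3$ count the heavy contexts, so that $k_1+k_2+k_3\le k$. Nonroot tapes are nonempty, because each nonempty context governs a row.

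The anchor of a leaf $u$ is the multiple of $|I_u|$ that lies in $I_u$. For a heavy $c$ take $g=\lfloor\log|I_c|\rfloor$, let $p$ be the first multiple of $2^g$ in $I_c$, and take $r=r(c)$.

A *filling* assigns a binary string $z_c$ to the tape of each light $c$ and to the segment of each heavy $c$. We require that $z_c$ agree with $y$ on the rows governed by $c$. Its other entries are arbitrary.

Given a filling, write the light strings on the tapes. Then write the heavy strings over their segments in order of increasing $r(c)$; segments with equal $r(c)$ are disjoint. Let $e_c$ be the change in the number of ones caused by writing $z_c$. Then $|e_c|\le|I_c|<2^{g+1}$. The last string written to any entry is that of the context governing its row, so in the end the tapes hold $y$.

Consider the outcome in which the experiment draws these data, the values $e_c$, and the strings $z_c$. We show by induction that it computes every $\Pi_r$ correctly. Suppose that $\Pi_0,\dots,\Pi_r$ are correct.

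- A light $u$ is located precisely in round $r(u)$, with interval $I_u$, because its anchor lies in a larger cell before that round.
- The interval of an unlocated $u$ lies on the same side of every cut as its anchor. So $\nu_u(i)=|I_u\cap\{1,\dots,i\}|$ for all $u$ and all cuts $i$.
- For a heavy $c$ with $r(c)=r$, the cell in step 6c) is $I_c$. All light suffixes of $c$ are located. No longer context has an interval containing $I_c$, since $c$ governs a row. So step 6c) addresses exactly the segment of $c$.
- A replacement that is still pending will change the count by $e_c$ inside $I_c$, and $I_c$ lies on the same side of every cut as its row $p$. So $Y(i)=y_1+\dots+y_i$ at every cut.

By Lemma 3 the induction continues, and the output is $x_1^T$.

We now compute the probability of these outcomes. There are at most $4^{k_1+k_2}$ trees, at most $T(1+\ln T)\le2T\Lambda$ pairs $(N,p)$, and $\binom T{k_2}\le T^{k_2}/k_2!$ tuples. Whatever the value of $e_c$, the quadruple of a heavy $c$ has probability at least
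$$\frac1{2\Lambda}\cdot\frac{2^g}T\cdot\frac1{2\Lambda(r(c)+1)}\cdot\frac1{2^{g+2}}=\frac1{16\Lambda^2T(r(c)+1)}.$$
The pairs are distinct, and so are the quadruples, since $(p,r)$ determines $I_c$. They may therefore be drawn in $k_1!$ and $k_3!$ orders, respectively.

Different fillings give disjoint events, and the sum over fillings factors over the contexts. For a light $c$, summing over the arbitrary entries of $z_c$ leaves the integral in (5). For a heavy $c$, apply (6) with $\theta=b_c/(a_c+b_c)$. Its segment has length $n\ge a_c+b_c$, so $n\theta(1-\theta)\ge m_c/2$. Summing over the arbitrary entries then leaves at least $\sqrt{m_c/2}\,\hat P(a_c,b_c)$.

With (4) we obtain
$$\frac{Q_T(x_1^T)}{P_a(x_1^T)}\ge\frac{2^{-k_1-k_2-k_3}}{16T^4}\cdot\frac{k_1!\,k_2!\,k_3!}{4^{k_1+k_2}(2T\Lambda)^{k_1}T^{k_2}}\prod_{c\ \rm light}\frac1{28\Lambda\sqrt{m_c+1}}\prod_{c\ \rm heavy}\frac{\sqrt{m_c/2}}{16\Lambda^2T(r(c)+1)}. \tag{8}$$

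For $\lambda$ we use $m_\lambda+1\le T$. For the other light contexts we use $m_c+1\le2\mu$.

For a heavy $c$ put $v_c=m_c(r(c)+1)$. Lemma 4 and the inequality $z\le\exp z$ give
$$\prod_{c\ \rm heavy}\frac{v_c}{2\Lambda\mu^2}\le\exp\Bigl(\frac k{2T\Lambda}\sum_{c\ \rm heavy}v_c\Bigr)\le\exp k .$$
Since $m_c>\mu$, it follows that
$$\prod_{c\ \rm heavy}\frac{\sqrt{m_c}}{r(c)+1}=\prod_{c\ \rm heavy}\frac{m_c^{3/2}}{v_c}\ge\exp(-k)\,(2\Lambda\sqrt\mu)^{-k_3}.$$
Thus light and heavy contexts both contribute a factor $\sqrt\mu=(T/k)^{1/4}$.

Finally, $k_i!\ge k^{k_i}\exp(-k)$ for $i=1,2,3$. Substitution in (8) gives
$$\frac{Q_T(x_1^T)}{P_a(x_1^T)}\ge\frac{\exp(-4k)}{2^9\Lambda T^{9/2}}\Bigl(2^9\Lambda^3\,(T/k)^{5/4}\Bigr)^{-(k_1+k_2+k_3)}.$$
The expression in parentheses exceeds 1, so we may replace $k_1+k_2+k_3$ by $k$. Using $\exp4<2^6$ and $\log\Lambda\le\Lambda/2+1$, we get
$$\log\frac{P_a(x_1^T)}{Q_T(x_1^T)}\le\frac54k\log\frac Tk+3k\log\Lambda+15k+5\Lambda+10 .$$
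Passing from $Q_T$ to $Q$ costs at most $2\Lambda$ bits. The mixture and the arithmetic code cost less than 7 bits. □

## V. The Constant $\frac54$ Cannot Be Improved

The proof above suggests that the hardest contexts have $m_c$ and $r(c)$ both close to $\sqrt{T/k}$. We construct sources with many such contexts.

*Theorem 3:* There is an absolute constant $A$ with the following property. For $1\le k\le T$ and every prefix code on $\{0,1\}^T$, some tree source with $\kappa\le k$ has
$$E\,\rho(X_1^T)\ge\frac54(k-1)\log\frac Tk-Ak\log\log T. \tag{9}$$
This holds even if the code is designed for the given $k$ and $T$ and the past is known.

*Proof:* The expected redundancy is nonnegative, so we may assume $K\triangleq k-1\ge1$. Put
$$q=\lceil\log K\rceil+3,\qquad D=\lceil\log2q\rceil,\qquad \ell=\Bigl\lfloor\sqrt{T/(2^{21}Kq^3\Lambda^2)}\Bigr\rfloor .$$
If $\ell<4$, then $\log(T/k)=O(\log\Lambda)$, and (9) is trivial for large $A$. So let $\ell\ge4$.

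At least $2^{q-2}(1-q2^{-D})\ge K$ strings of length $q$ begin and end with 1 and do not contain $0^D$. Fix $K$ of them, $w_1,\dots,w_K$. Our sources have the past $\cdots1110^D$ and the following contexts:

- $\lambda$, with parameter $\frac12$;
- $0^D$, with parameter $1/\ell$;
- $0^{D+u_j}\,w_j\,0^{D+v_j}$, with parameter $\theta_j$, for $j=1,\dots,K$.

Here $u_j,v_j\in\{0,\dots,\ell-1\}$, and $\theta_j=\frac12+i/(4\sqrt\ell)$ for an integer $0\le i\le\sqrt\ell$. Each triple $(u_j,v_j,\theta_j)$ takes $M$ values, where $\ell^{5/2}\le M\le T^2$. We show that, with high probability, $X_1^T$ identifies which of the $M^K$ sources is in use.

The output alternates between *waits* and *bursts*, starting with a wait. A wait is a possibly empty run of zeros that continues until the next 1. That 1 starts a burst, which ends as soon as $0^D$ is completed.

After its first symbol, a burst consists of fair coin flips. Its mean length is less than $8q$. It equals $10^D$ with probability at least $1/(4q)$, and it equals $w_j0^D$ with probability at least $1/(32Kq)$.

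During a wait, the probability of a 1 is $1/\ell$, with one exception. If the last burst was $w_j0^D$ and the wait before it had length at least $u_j$, then after exactly $v_j$ zeros this probability is $\theta_j$. So every wait has conditional mean length at most $\ell-1$.

After the first wait, divide the output into *frames* $(B,W,B',W')$ of two bursts and two wait lengths. The affinity of two distributions is $\sum_z\sqrt{P(z)P'(z)}$. We claim that if two sources differ in $d$ triples, then, given any earlier output, the affinity of their distributions for the next frame is at most
$$1-d\delta,\qquad \delta\triangleq\frac1{2^{16}Kq^2\ell}. \tag{10}$$

Let the $j$th triples $(u,v,\theta)$ and $(u',v',\theta')$ differ. Consider the event $\mathcal E_j$ that $B=10^D$, that $B'=w_j0^D$, and that $W$ satisfies a condition specified below. When $B=10^D$, the triple $(B,W,B')$ has the same probability under both sources, and $W$ is geometric. We use $(1-1/\ell)^\ell\ge\frac14$.

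- If $(u,v)\ne(u',v')$, require $W=\min(u,u')$. This has probability at least $1/(4\ell)$. At the first step of $W'$ where the sources disagree, their parameters differ by at least $\beta=\frac14$.
- If $(u,v)=(u',v')$, require $W\ge u$. This has probability at least $\frac14$. After $v$ zeros of $W'$, the parameters differ by at least $\beta=1/(4\sqrt\ell)$.

In both cases the step in question is reached with probability at least $\frac14$. Two Bernoulli distributions whose parameters differ by at least $\beta$ have affinity at most $1-\beta^2/2$. On $\mathcal E_j$, the conditional distributions of $W'$ therefore have affinity at most $1-\beta^2/8$. Thus $\mathcal E_j$ reduces the affinity of the frame by at least
$$\frac1{4q}\cdot\frac1{32Kq}\cdot\frac1{512\ell}=\delta .$$
The events $\mathcal E_j$ are disjoint, which proves (10).

Let $n=\lceil4\Lambda/\delta\rceil$. By (10), the affinity for the first wait together with $n$ frames is at most $(1-d\delta)^n\le T^{-4d}$. The affinity bounds the probability that the wrong source has likelihood at least that of the true one. So maximum-likelihood estimation from these data fails with probability at most
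$$\sum_{d\ge1}(KM)^dT^{-4d}\le\frac2T .$$

These data, with one more symbol to end the last wait, have mean length at most
$$\ell+n(16q+2\ell)\le6q\ell n\le2^{21}Kq^3\Lambda\ell^2\le T/\Lambda .$$
By Markov's inequality they are contained in $X_1^T$ except with probability $1/\Lambda$. The source can therefore be identified from $X_1^T$ with error probability at most $3/\Lambda$.

Choose the source uniformly. By Fano's inequality, its mutual information with $X_1^T$ is at least
$$(1-3/\Lambda)K\log M-1\ge\tfrac52K\log\ell-6K-1=\tfrac54K\log(T/K)-O(K\log\Lambda).$$
By Kraft's inequality, this mutual information is a lower bound on the expected redundancy averaged over the sources [5]. □

Theorems 2 and 3 together give the minimax redundancy.

*Corollary 1:* For the tree sources with $\kappa\le k$, both the worst-case and the expected minimax redundancy equal
$$\frac54\,k\log\frac Tk+O(k\log\log T+\log T),$$
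uniformly for $1\le k\le T$.

## VI. Some Remarks

Sources that predict from the longest matching member of a set of strings are not new. They occur as prediction suffix trees in Ron, Singer and Tishby [6], as variable-length Markov chains in Bühlmann and Wyner [7], and as generalized context trees in Martín, Seroussi and Weinberger [8]. The linear-time code of [8] is twice-universal for tree models. Kontoyiannis [9] gives nonasymptotic bounds for CTW which, like (1), grow with the number of leaves. Garivier [10] showed that CTW has redundancy of order $\sqrt T\log T$ on renewal processes, and Example 1 is a simple instance of that effect.

The closest earlier route to a bound that is independent of depth is due to Effros, Visweswariah, Kulkarni and Verdú [11]. They code the Burrows–Wheeler transform [12] as a piecewise memoryless sequence. In our setting, $k$ contexts create at most $2k$ boundaries in $y$. Apart from starting effects, describing these boundaries and the parameters gives a block code with leading term $\frac52k\log(T/k)$. Theorem 2 halves this constant, and Theorem 3 shows that no further reduction is possible.

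Several ingredients are borrowed. Recovering counts level by level, as in Lemma 3, is the idea behind compression by substring enumeration of Dubé and Beaudoin [13]. Lemma 4 is related to the bound on the sum of irreducible longest-common-prefix values of Kärkkäinen, Manzini and Puglisi [14]. Summing over dummy symbols is a form of the bits-back argument [15]. The marks in Definition 2 are a tree analogue of the weighting over transition patterns in [16].

The distributions in Theorems 1 and 2 dominate $\frac{19}{20}P_w$. Both therefore achieve entropy for all stationary ergodic binary sources, by [1, Theorem 3].

The results have three limitations. First, if all leaves have different parameters, then $\kappa=|\mathcal S|-1$ and (1) remains the better bound; the gain occurs when $\kappa$ is much smaller than $|\mathcal S|$. Second, Corollary 1 determines the leading term when $k\to\infty$ and $\log(T/k)/\log\log T\to\infty$, but for fixed $k$ it leaves an additive $O(\log T)$ undetermined. Third, we have no efficient implementation of $Q$. The polynomial-time code of Theorem 1 is minimax within a constant factor for $1\le k\le T^{1-\epsilon}$, with $\epsilon>0$ fixed and $k$ sufficiently large, and it needs more than the linear storage of [1].

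## Appendix
## Proofs of Lemmas 1 and 5

*Proof of Lemma 1:* Let $n=a+b\ge2$. Then
$$P_e(a,b)=4^{-n}\binom{2n}n\binom nb\Big/\binom{2n}{2b}.$$
The binomial distribution with parameters $(n,b/n)$ has mode $b$, and convolving it with itself cannot increase its largest probability. Hence $\binom{2n}{2b}\hat P(a,b)^2\le\binom nb\hat P(a,b)$. Moreover, $\sqrt n\,4^{-n}\binom{2n}n$ increases with $n$ and equals $3\sqrt2/8$ at $n=2$. Therefore
$$P_e(a,b)\ge1.06\cdot2^{-\gamma(n)}\hat P(a,b).$$

A leaf $s\in\mathcal S$ with $n_s=a_s+b_s$ visits thus satisfies
$$P_w^s\ge1.06\cdot2^{-1-\gamma(n_s)}\hat P(a_s,b_s).$$
For $n_s\ge2$ this follows from (2). For $n_s=0$ and $n_s=1$ it holds because $P_w^s=1$ and $P_w^s=\frac12$, respectively.

At each of the $|\mathcal S|-1$ internal nodes we have $P_w^u\ge\frac12P_w^{0u}P_w^{\varepsilon u}P_w^{1u}$. The factors $P_w^{\varepsilon u}$ multiply to $2^{-\Delta}$. Since $\gamma$ is concave and $\sum_sn_s=T-\Delta$,
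$$P_w(x_1^T)\ge1.06\cdot2^{-(2|\mathcal S|-1)-\Delta-|\mathcal S|\gamma((T-\Delta)/|\mathcal S|)}\,P_a(x_1^T).$$
As $1.06\cdot\frac{19}{20}>1$, the lemma follows. □

*Proof of Lemma 5:* For (5) we may assume $n=a+b\ge1$ and $b=m$. Consider $\theta=(m+v)/n$ with $0<v\le\sqrt{m+1}/4$. Then $\theta\le\frac34$. Bounding the divergence by the $\chi^2$-distance gives
$$\ln\frac{\hat P(a,b)}{(1-\theta)^a\theta^b}\le\frac{v^2}{n\theta(1-\theta)}\le\frac{4v^2}{m+v}\le1 .$$

The normalizing constant of $f$ is $2\ln(1+T/2)\le2\Lambda$. So $f(\theta)\ge2n/(5\Lambda(m+1))$ on this interval, whose length is $\sqrt{m+1}/(4n)$. The integral is therefore at least $\hat P(a,b)/(10e\Lambda\sqrt{m+1})$, which gives (5).

For (6) put $\sigma^2=n\theta(1-\theta)$. For $|\xi|\le\pi$, the characteristic function of the binomial distribution has modulus at most
$$\exp(-2\sigma^2\sin^2(\xi/2))\le\exp(-2\sigma^2\xi^2/\pi^2).$$
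By Fourier inversion, every binomial probability is at most $\sqrt{\pi/8}/\sigma<1/\sigma$. □
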